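# Multi-Party k-Means Clustering with Public Centers by Unconditional Homomorphic Secret Sharing for Branching Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— An iteration of k-means clustering on $n$ private points makes about $nk$ comparisons, and in protocols built from *secure add and compare* each of them costs a message. We show that comparisons, and branching programs in general, can be evaluated on shares in subexponential time, with no messages and no computational assumption. For every fixed $0<\varepsilon\le1$, an input of at most $s$ bits can be split into three keys of $2^{(\log s)^{O(1/\varepsilon)}}$ bits, each of which alone is uniformly random. From these keys, three servers locally compute XOR shares of the value of any branching program of length and width at most $s$, in time $2^{O(s^\varepsilon)}$. Earlier unconditional schemes with a constant number of servers and such short keys take time exponential in the input length. We apply this to vertically or arbitrarily partitioned data, with $k\le n$ public centers, points of $\mathrm{polylog}(n)$ bits, and three non-colluding semi-honest servers. One k-means iteration then takes $n^{1+o(1)}$ communication and $n^{1+o(1)}k$ computation, with negligible statistical error.**

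## I. Introduction

Organizations often hold different attributes of the same individuals and wish to cluster the joint records without disclosing them. The usual method is the k-means algorithm [17]. It repeatedly assigns each of $n$ points in $m$ dimensions to the closest of $k$ centers, and then moves each center to the mean of its points.

Private versions are known for vertically partitioned data [19] and arbitrarily partitioned data [9] [15]. Yu, Lee, Chang and Zhan [20] studied how fast such protocols can run in parallel. For vertically partitioned data they obtained $O(nk)$ time per iteration, in both computation and communication, and they remarked that publishing the centers does not make the problem easier. Their algorithm sends data for every pair of a point and a center. We ask whether these messages can be removed while the computation stays close to $nk$.

This is a question about *homomorphic secret sharing*: a point is shared once, and the servers evaluate the comparisons for all centers locally. Under computational assumptions this can be done in polynomial time [7] [12]. Without assumptions, the known methods need many servers or a long time.

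- Barkol and Ishai [3] handle constant-depth circuits and database search in nearly linear time. They need polylogarithmically many servers.
- Private information retrieval and distributed point functions [8] [11] need only a constant number of servers. Ball, Podolskii and Prior [2] recently reduced the communication to $N^{O(\log N)}$ for every function of $N$ bits. This already removes the messages in our problem, but the servers process a truth table in time $2^{O(N)}$. Efficient evaluation is left open in [2].
- Hong, Ishai, Kolobov and Lai [13] found faster evaluation for some simple function families, in schemes whose communication is exponential in $N$. They also proved conditional hardness results for the matching-vector schemes.

To our knowledge, no unconditional scheme with a constant number of servers evaluated all polynomial-size branching programs in time $2^{o(N)}$. Our contributions are as follows, for any fixed $0<\varepsilon\le1$.

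- We give a three-server scheme, perfectly private against any one server, for branching programs whose input length, length and width are at most $s$. The keys have $2^{(\log s)^{O(1/\varepsilon)}}$ bits and evaluation takes $2^{O(s^\varepsilon)}$ time (Theorem 3.1 and Corollary 3.2). Two servers suffice if the owner of the input does the decoding.
- For public centers and three non-colluding semi-honest servers, we give a k-means iteration with $\tilde O(n)\cdot2^{(\log b)^{O(1/\varepsilon)}}$ communication and $\tilde O(nk)\cdot2^{O(b^\varepsilon)}$ computation (Theorem 3.3). Here $b$ is the bit length of a point plus $\lceil\log k\rceil$, the statistical error is $2^{-\eta}$, and $\tilde O$ hides factors polynomial in $\log n$ and $\eta$.

We build on the framework of [2]. It masks the input, issues masked words in stages, and uses polynomials that are flat at Boolean points to lower the degree in the masked input. There, the function is expanded into all its monomials. Our new step lets an *intermediate value* of a computation play the role of an input bit, although the keys contain nothing prepared for that value. We therefore never expand more than a few factors at a time.

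Section II gives the model and the tools. Section III presents the evaluation algorithm and the clustering algorithm. Section IV concludes.

## II. Preliminaries

Logarithms are to base 2. We write $[\mathcal E]$ for the truth value of a statement $\mathcal E$.

### A. k-means clustering algorithm

Points $p_1,\dots,p_n$ and centers $c_1,\dots,c_k$ lie in $\{0,\dots,2^B-1\}^m$, and $k\le n$. Put $b=mB+\lceil\log k\rceil$.

**Algorithm 1: one k-means iteration.**

1) Assign each point to its closest center in Euclidean distance, breaking ties by the smallest index.
2) Replace each center by the mean of its points, rounded down in each coordinate. A center with no points is kept.

### B. Communication model

There are at least three parties, connected by private channels and able to broadcast. Each coordinate of each point has a publicly known owner. Vertical partitioning is the case in which each party owns one attribute. We bound the total number of bits sent, which also bounds the communication time in the model of [20].

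The parties are semi-honest. Three of them, $P_1,P_2,P_3$, act as *servers*. Privacy is required against every coalition that contains at most one server.

### C. Circuit evaluation

We use the protocol of Ben-Or, Goldwasser and Wigderson [6], with sequential composition [10]. Three servers can evaluate a randomized Boolean circuit with communication linear, and time nearly linear, in its size. The evaluation is perfectly private against the coalitions above. Any party may supply inputs. Each output is either given to chosen parties or kept in shared form for a later circuit.

### D. Add and compare as a branching program

A *branching program* of length $D$ and width $W$ on $x\in\mathbb F_2^N$ is a sequence of $D$ matrices of size $W\times W$ whose entries are affine forms in $x$ over $\mathbb F_2$. Its value is a designated entry of their product. A deterministic machine with $W$ states that reads one input bit in each of $D$ steps, and has one accepting state, is a special case.

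For a point $p$, define

$$\kappa_j(p)=k\|p-c_j\|^2+j-1 .$$

These $k$ numbers are distinct and lie in $[0,2^\lambda)$, where $\lambda=2B+\lceil\log(mk)\rceil$. The smallest one identifies the center chosen by Algorithm 1. For a $\lambda$-bit threshold $\theta$, put

$$f_j(p,\theta)=[\kappa_j(p)<\theta].$$

Given $c_j$, a program for $f_j$ of length and width $b^{O(1)}$ can be built in time $b^{O(1)}$, as follows. The difference $\kappa_j(p)-\theta$ is a quadratic polynomial in the input bits, with integer coefficients of $O(b)$ bits. Writing the coefficients in binary gives $\sum_e2^e\sigma_e$, where the $\sigma_e$ are signed sums of monomials, $b^{O(1)}$ monomials in all. For $e=0,1,\dots$, the machine adds $\sigma_e$ to an accumulator and then halves the accumulator, rounding down. The accumulator stays within $\pm b^{O(1)}$, and it ends negative exactly when $\kappa_j(p)<\theta$.

### E. Staged keys

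This subsection and the next give a variant of the degree reduction of [2], whose Appendix A also works in characteristic two with words indexed by blocks. We prove the form that we need.

Fix integers $N\ge2$ and $w,J\ge1$. Let $K=\mathbb F_{2^w}$, with a fixed basis over $\mathbb F_2$. A *block* is a set $T\subseteq\{1,\dots,N\}$ of size $2w$.

**Algorithm 2: keys for an input $x\in\mathbb F_2^N$.**

1) Choose $h_0\in\mathbb F_2^N$ uniformly and put $u=x+h_0$.
2) For each block $T$, read the bits $(1+u_i)_{i\in T}$ as a pair $(\xi_T,\zeta_T)\in K^2$. Put $a_T=\zeta_T/\xi_T$ if $\xi_T\zeta_T\ne0$, and $a_T=1$ otherwise.
3) For $\ell=1,\dots,J$, do the following. For each block $T$, choose a uniform vector $r_{\ell,T}$ over $K$ with one entry per bit of $h_{\ell-1}$, and form the *word*
$$v_{\ell,T}=h_{\ell-1}+a_Tr_{\ell,T}.$$
Let $h_\ell$ consist of $h_{\ell-1}$ and the bits of all the $r_{\ell,T}$.
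4) The first key $\tau$ consists of $u$ and all the words. The second key is $h_J$.

The second key is uniform by construction. For fixed $x$, the map $h_J\mapsto\tau$ is a bijection. Indeed, $u$ determines $h_0$ and the nonzero elements $a_T$, and then $r_{\ell,T}=(v_{\ell,T}+h_{\ell-1})/a_T$ is recovered stage by stage. Hence the first key is also uniform for every $x$.

Each stage multiplies the length by at most $1+wN^{2w}$. The keys therefore have $N^{O(wJ)}$ bits and are generated by a circuit of size $N^{O(wJ)}$.

We write $u_S=\prod_{i\in S}u_i$. A bit is *visible* if it is given by a Boolean circuit on $\tau$. The degree of an arithmetic circuit is the degree of the formal polynomial it computes. Every identity below holds for all inputs and all random choices.

### F. Two identities

The first identity uses interpolation along a random line, as in [5].

**Lemma 2.1:** Let $\ell<J$ and let $T$ be a block. Let $Q$ be an arithmetic circuit over $\mathbb F_2$ on $h_\ell$, of size $\sigma$ and degree $\Delta\le2^w-2$. Then

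$$u_TQ=y+\sum_{S\subseteq T,\ |S|\le w}u_SH_S .$$

Here $y$ is a visible bit of circuit size $O(w^3\sigma)$. Each $H_S$ is an arithmetic circuit over $\mathbb F_2$ on $h_{\ell+1}$, of degree at most $\Delta$ and size $O(2^ww^3\sigma)$.

*Proof:* Write $h=h_\ell$, $r=r_{\ell+1,T}$, $v=v_{\ell+1,T}$, $\xi=\xi_T$ and $\zeta=\zeta_T$. Evaluate $Q$ over $K$. The sum $\sum_{a\in K^*}a^e$ is $1$ for $e=0$ and is $0$ for $1\le e\le2^w-2$. Hence $\sum_{a\in K^*}Q(h+ar)=Q(h)$. We claim that

$$u_TQ(h)=[\xi\zeta\ne0]\,Q(v)+\sum_{a\in K^*}[\zeta=a\xi]\,Q(h+ar).\tag{1}$$

Note that $u_T=[\xi=\zeta=0]$. There are three cases.

- If $\xi=\zeta=0$, both sides equal $Q(h)$.
- If exactly one of $\xi,\zeta$ is zero, every term vanishes.
- If neither is zero, the left side is $0$ and the right side is $Q(v)+Q(v)=0$.

Apply to (1) an $\mathbb F_2$-linear map $\pi:K\to\mathbb F_2$ with $\pi(1)=1$. The first term on the right becomes the visible bit $y$.

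The indicator $[\zeta=a\xi]$ is a product of $w$ affine forms in $(u_i)_{i\in T}$. The value $\pi(Q(h+ar))$ is computed from $h$ and the bits of $r$ by simulating each gate over $K$ with $O(w^3)$ gates over $\mathbb F_2$. Its polynomial arises from $Q$ by a linear substitution, followed by applying $\pi$ to the coefficients, so its degree is at most $\Delta$. Collecting the monomials in $u$ gives the $H_S$. □

The second identity takes a majority vote among noisy copies of one bit.

**Lemma 2.2:** Let $q\ge1$, and let bits $Q,t_i,y_i,E_i$ satisfy $t_iQ=y_i+E_i$ for $i=1,\dots,q$. Put

$$G(t,y)=\sum_{|U|>q/2}\ \prod_{i\in U}y_i\prod_{i\notin U}(t_i+y_i).$$

Then

$$t_1\cdots t_q\,Q=G(t,y)+\sum_{|V|\ge q/2}c_V(Q)\prod_{i\notin V}t_i\prod_{i\in V}E_i .\tag{2}$$

Here $U,V\subseteq\{1,\dots,q\}$, and $c_V(Q)$ is one of $0,1,Q,1+Q$, the choice depending only on $q$ and $V$.

*Proof:* Substitute $y_i=t_iQ+E_i$ and $t_i+y_i=t_i(1+Q)+E_i$ in $G$ and expand. Let $c_V(Q)$ be the coefficient of $\prod_{i\notin V}t_i\prod_{i\in V}E_i$.

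Modulo 2, $c_V(0)$ counts the sets $U$ with $|U|>q/2$ that lie inside $V$. Likewise, $c_V(1)$ counts those that contain the complement of $V$. If $|V|<q/2$, these counts are $0$ and $2^{|V|}$. So $c_\emptyset(Q)=Q$, and $c_V=0$ for $0<|V|<q/2$. □

## III. Privacy-Preserving Multi-Party Algorithms

We evaluate branching programs in Section III-A and apply the result to clustering in Section III-B.

### A. Evaluating a branching program without messages

Take a program of length $D$ and width $W$ on $N\ge2$ bits, and an integer $L\ge1$. Put

$$g=\max\{2,\lceil D^{1/L}\rceil\},\qquad \gamma=\lceil\log g\rceil,\qquad J_d=(13\gamma)^d,\qquad R=(13\gamma)^{2L+1}.$$

We run Algorithm 2 with

$$J=J_L,\qquad w=\lceil J\log(2g+1)\rceil+1 .$$

Then $(2g+1)^J\le2^w-2$ and $wJ=O(R)$. Key generation uses nothing about the program except $N$ and $D$.

Pad the program with identity matrices to length $g^L$. A *value of height $d$* is an entry of a product of $g^d$ consecutive matrices. A value of height $0$ is an affine form in $x$. A value of height $d\ge1$ is a sum of $W^{g-1}$ products, each of $g$ values of height $d-1$.

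Let $\Lambda=(WN)^{8wg}$, and let $C$ be a sufficiently large absolute constant.

- A *coefficient of level $\ell$* is an arithmetic circuit over $\mathbb F_2$ on $h_\ell$, of degree at most $(2g+1)^\ell$ and size at most $\Lambda^{C\ell}$. It is also a coefficient of every higher level.
- A *short form of level $\ell$* is a sum $\sum_{|S|<2w}u_SH_S$ in which each $H_S$ is a coefficient of level $\ell$.

The following algorithm is symbolic and deterministic. It reads the program but not the keys, so every server obtains the same circuits.

**Algorithm 3: Split$(X,Q,\ell)$.**

Input: a value $X$ of height $d$ and a coefficient $Q$ of level $\ell$, where $\ell+J_d\le J$.

Output: an identity $XQ=y+E$, with $y$ visible and $E$ a short form of level $\ell+J_d$.

If $d=0$, substitute $x=u+h_0$ in $X$, and return $y=0$ and $E=XQ$.

Otherwise, apply Steps 1–3 to each product $X_1\cdots X_g$ in $X$, starting from level $\ell$ each time. We maintain $X_1\cdots X_gQ$ as a visible bit plus a sum of *terms* $t_Iu_SQ'$, where $t_I=\prod_{i\in I}t_i$ for the bits $t_i$ of Step 1, and $Q'$ is a coefficient. After Step 1 and after each round, we multiply out, use $u_i^2=u_i$, and add the coefficients of terms with equal $(I,S)$.

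1) *Open the factors.* For each $i$, call Split$(X_i,1,\ell)$ to obtain $X_i=t_i+F_i$, with $t_i$ visible and $F_i$ short. Expand $Q\prod_i(t_i+F_i)$ into terms.
2) *Remove the $t_i$.* Perform $\gamma+1$ rounds. In each round, let $\ell'$ be the current level and treat every term $t_Iu_SQ'$ with $I\ne\emptyset$ as follows. For $i\in I$, call Split$(X_i,Q',\ell')$ to obtain $X_iQ'=y_i+E_i'$. Then
$$t_iQ'=y_i+E_i,\qquad\text{where } E_i=E_i'+F_iQ'.\tag{3}$$
Replace $t_IQ'$ by the right side of (2), and move $u_SG(t,y)$ to the visible part.
3) *Shorten the monomials.* Perform $6\gamma$ rounds. In each round, treat every term $u_SQ'$ with $|S|\ge2w$ as follows. Take $q=\lfloor|S|/(2w)\rfloor$ disjoint blocks $T_1,\dots,T_q\subseteq S$. Apply Lemma 2.1, at the current level, to each $u_{T_i}Q'$. Then apply Lemma 2.2 to $u_{T_1}\cdots u_{T_q}Q'$, and move the summand containing $G$ to the visible part.
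4) Add the results for the $W^{g-1}$ products.

Equation (3) is the main point. The bit $t_i$ is a complicated function of the first key, and no word was made for it. However, it differs from $X_i$ only by a short form. Multiplying it by a new coefficient therefore costs just one more call at height $d-1$.

We now verify the correctness, the levels and the time complexity, by induction on $d$.

*Correctness.* For $d=0$, the product $XQ$ has degree at most one in $u$, so it is short.

For $d\ge1$, equation (3) follows from $t_i=X_i+F_i$. Every other replacement is an instance of the induction hypothesis, Lemma 2.1 or Lemma 2.2. Everything moved to the visible part is a function of visible bits. It remains to show that the final terms form a short form.

Throughout Steps 1 and 2, every term satisfies $|S|\le2w(g-|I|)$. This is because each index missing from $I$ contributed one monomial of degree less than $2w$. By (2), a round of Step 2 replaces $|I|$ by at most $\lfloor|I|/2\rfloor$. Since $g\le2^\gamma$, all terms have $I=\emptyset$ and $|S|\le2wg$ after $\gamma+1$ rounds.

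In Step 3 we thus have $1\le q\le g$ and $|S|<2w(q+1)\le4wq$. In each new term, at least $q/2$ blocks of degree $2w$ have been replaced by monomials of degree at most $w$. The new degree is at most $|S|-wq/2<7|S|/8$. Since $(7/8)^6<1/2$, all degrees are below $2w$ after $6\gamma$ rounds.

*Levels.* For $d=0$, the degree grows by at most one and the size by $O(N)$. So $J_0=1$ level suffices.

Let $d\ge1$. There are at most $2^g(N+1)^{2wg}\le\Lambda$ pairs $(I,S)$. The same bound holds for the number of terms into which one term expands. Thus each new coefficient is a sum of at most $\Lambda^2$ products.

- In Step 1, and in each round of Step 2, all recursive calls start at a common level and advance it by $J_{d-1}$. Let $\Delta$ be the degree bound at the level reached. Each product then has one factor of degree at most $\Delta$ and at most $g$ factors of degree at most $2\Delta$. Its degree is at most $(2g+1)\Delta$. Sizes grow by a factor $\Lambda^{O(1)}$. So one further level suffices.
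- In a round of Step 3, Lemma 2.1 passes from $h_{\ell'}$ to $h_{\ell'+1}$ without raising the degree. Each product has at most $g+1$ factors, and sizes again grow by a factor $\Lambda^{O(1)}$. So the round uses one level.
- Step 4 adds at most $\Lambda$ coefficients and uses one level.

The exponents in these factors $\Lambda^{O(1)}$ are absolute, which fixes $C$. The number of levels used is at most

$$(\gamma+2)(J_{d-1}+1)+6\gamma+1\le13\gamma J_{d-1}=J_d .$$

Hence no level exceeds $J$. In particular, every recursive call meets its input condition, and every use of Lemma 2.1 has an available stage and a circuit of degree at most $2^w-2$. Different calls may use the same words, because all the identities hold pointwise.

*Time complexity.* A call at height $d$ makes at most $W^{g-1}g\,(1+(\gamma+1)\Lambda)=\Lambda^{O(1)}$ calls at height $d-1$. Apart from these, it writes down $\Lambda^{O(1)}$ circuits of size $\Lambda^{O(J)}$, by the explicit constructions above. Since $L\le J$, building and evaluating all circuits takes time

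$$\Lambda^{O(J)}=(WN)^{O(gR)}.$$

*The sharing scheme and its privacy.* For the value $f$ of the whole program, Split$(f,1,0)$ returns

$$f(x)=y_f(\tau)+\sum_{|S|<2w}u_S\,H_{f,S}(h_J).\tag{4}$$

Give $\tau$ to $P_1$ and $h_J$ to $P_2$. They compute $y_f$ and $(H_{f,S})_S$ respectively, and the owner of $x$, who knows $u$, decodes by (4).

For XOR shares among three servers, choose uniform bits $z_S$. Give $\tau$ to $P_1$, give $(h_J,(z_S)_S)$ to $P_2$, and give $(h_J,(z_S+u_S)_S)$ to $P_3$. They output

$$y_f,\qquad \sum_Sz_SH_{f,S},\qquad \sum_S(z_S+u_S)H_{f,S},$$

and these bits add up to $f(x)$. By Section II-E, each of the three keys is uniform for every $x$. □

**Theorem 3.1:** Let $N\ge2$ and $D,L\ge1$. Put $g=\max\{2,\lceil D^{1/L}\rceil\}$ and $R=(13\lceil\log g\rceil)^{2L+1}$. A randomized circuit of size $N^{O(R)}$ splits any $x\in\mathbb F_2^N$ into three keys, each of which alone is uniformly distributed. For every branching program $f$ of length at most $D$ and any width $W$, each server computes one bit from $f$ and its own key in time $(WN)^{O(gR)}$. The XOR of the three bits always equals $f(x)$. With two servers, the same bounds hold with answers of $N^{O(R)}$ bits and the linear decoding (4). □

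Suppose $N,D,W\le s$, and take $L=\lceil2/\varepsilon\rceil$. Then $R=(\log s)^{O(1/\varepsilon)}$, and $gR\log s=O(s^\varepsilon)$ for fixed $\varepsilon$.

**Corollary 3.2:** For every fixed $0<\varepsilon\le1$ and $N,D,W\le s$, Theorem 3.1 holds with keys, answers and key generation of size $2^{(\log s)^{O(1/\varepsilon)}}$, and with evaluation time $2^{O(s^\varepsilon)}$. □

*More discussions:* Taking $L=\lceil\sqrt{\log s/\log\log s}\,\rceil$ instead bounds both key length and time by $\exp\big(2^{O(\sqrt{\log s\log\log s})}\big)=2^{s^{o(1)}}$.

The decoding in (4) does not depend on $f$. The servers can therefore add their answers for $k$ programs. This multiplies the time by $k$ and leaves the communication unchanged.

This also gives a two-server protocol for the partial match problem of [3], that is, for privately evaluating a DNF formula with $k$ terms on $N$ variables. Following Razborov [18], replace each term by a product of $D=\lceil2\log k\rceil+1$ factors. Each factor is one plus a random parity of the negated literals of the term. The same $ND$ random bits serve all terms, and all $k$ products are correct except with probability $1/(2k)$.

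Each product is a program of width one. The servers combine their answers with weights $\rho,\rho^2,\dots,\rho^k$, for a uniform $\rho\in\mathbb F_{2^D}$. The client supplies all these coins and tests whether the decoded sum is nonzero. The total error is at most $1/k$, the communication is $N^{(\log\log k)^{O(1/\varepsilon)}}$, and the time is $k\cdot N^{O((\log k)^\varepsilon)}$. The protocol of [3] communicates less, but uses polylogarithmically many servers.

### B. Vertically and arbitrarily partitioned data

The centers are public, so the servers can build the programs $f_1,\dots,f_k$ of Section II-D. No party knows a whole point. The owner's role in the two-server scheme is therefore played by circuit evaluation, as in [14].

Let $\eta\ge1$ be an integer and put $\nu=\eta+\lceil\log(nk\lambda)\rceil$.

**Algorithm 4: one private k-means iteration.**

1) The owners share their coordinates among the servers. $P_1$ broadcasts a uniform $\rho\in\mathbb F_{2^\nu}$.
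2) For each point $p_i$, start with a shared value $\mu_i=0$. For $e=\lambda-1,\dots,0$:
   - a) By circuit evaluation, set $\theta=\mu_i+2^e$ and run Algorithm 2 on $(p_i,\theta)$ with fresh randomness. Give $\tau$ to $P_1$ and $h_J$ to $P_2$.
   - b) Locally, $P_1$ computes $Y=\sum_j\rho^jy_{f_j}$, and $P_2$ computes $Z_S=\sum_j\rho^jH_{f_j,S}$ for all $|S|<2w$.
   - c) By circuit evaluation, set $\mu_i=\theta$ if $Y+\sum_Su_SZ_S=0$, and leave $\mu_i$ unchanged otherwise. The result stays shared.
3) By circuit evaluation, assign $p_i$ to cluster $(\mu_i\bmod k)+1$ and compute the new centers. Open and broadcast only these centers.

*Correctness.* By (4), the quantity tested in Step 2c equals $\sum_j\rho^j[\kappa_j(p_i)<\theta]$. It is zero if no $\kappa_j(p_i)$ is below $\theta$. Otherwise it is a nonzero polynomial in $\rho$ of degree at most $k$, so it vanishes with probability at most $k/2^\nu$.

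The thresholds in an error-free run do not depend on $\rho$. A union bound over its $n\lambda$ tests shows that all tests are right except with probability $2^{-\eta}$. In that case Step 2 is a binary search ending with $\mu_i=\min_j\kappa_j(p_i)$. The output is then that of Algorithm 1.

*Privacy.* By Section II-C, we may replace each circuit evaluation by an ideal one. A coalition containing at most one server then sees its own data, the old and new centers, $\rho$, and at most one key from each execution of Step 2a. Its values in Step 2b are computed from these.

For fixed data and $\rho$, neither the thresholds nor the output depend on the randomness of the keys, because (4) always holds. The keys seen by the coalition are therefore independent uniform strings, even given the data and the output. A simulator can sample them, and $\rho$, by itself.

The simulation can differ from the real run only when a test errs. So the protocol is within statistical distance $2^{-\eta}$ of an ideal one that reveals only the new centers.

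*Time complexity.* Apply Corollary 3.2 with $s=b^{O(1)}$, dividing $\varepsilon$ by a constant. Steps 2a and 2c use circuits of size $\mathrm{poly}(\nu)\cdot2^{(\log b)^{O(1/\varepsilon)}}$. Step 2b sends nothing and takes $k\cdot\mathrm{poly}(\nu)\cdot2^{O(b^\varepsilon)}$ time. Each of these steps runs $n\lambda=O(nb)$ times. Step 1 sends $O(nmB+\nu)$ bits.

For Step 3, add one marker record per cluster. Sort the $n+k$ records by cluster with a sorting network [4], placing each marker last in its cluster. One scan gives each marker the sum and the count of its cluster. A second sort brings the markers to the front in order, where the new centers are obtained by division. This circuit has size $n\cdot\mathrm{poly}(b,\log n)$. □

**Theorem 3.3:** Fix $0<\varepsilon\le1$. Let $n$ points with $m$ coordinates of $B$ bits be partitioned arbitrarily among at least three semi-honest parties. Let the $k\le n$ centers be public, and put $b=mB+\lceil\log k\rceil$. One k-means iteration can be computed with

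$$\tilde O(n)\cdot2^{(\log b)^{O(1/\varepsilon)}}\ \text{ communication}\quad\text{and}\quad\tilde O(nk)\cdot2^{O(b^\varepsilon)}\ \text{ computation},$$

where $\tilde O$ hides factors polynomial in $\log n$ and $\eta$. Up to statistical error $2^{-\eta}$, the output is correct, and a coalition containing at most one of the three servers learns only the new centers. □

*More discussions:* Suppose $mB$ and $\eta$ are at most $(\log n)^a$ for a constant $a\ge1$, and take $\varepsilon=1/(2a)$. The communication is then $n\cdot2^{\mathrm{poly}(\log\log n)}=n^{1+o(1)}$ for every $k\le n$, and the computation is $n^{1+o(1)}k$.

In this range the communication is optimal up to the factor $n^{o(1)}$, even without privacy, for $k,m,B\ge2$. Let two parties hold columns with entries in $\{0,2\}$, and let all other columns be zero. Put $c_2=(3,3,0,\dots,0)$ and place all other centers at the origin. Then $c_2$ moves exactly when some point has both entries equal to 2. Deciding this is set disjointness, which needs $\Omega(n)$ bits [16].

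For $k=n$ and $m=\omega(\log n)$, finding all closest centers needs $n^{2-o(1)}$ total time under the Strong Exponential Time Hypothesis [1]. Under that hypothesis, our computation for the assignment step is then also optimal up to $n^{o(1)}$.

The vertical algorithm of [20] reveals the assignments and keeps each column of the centers with its owner. Algorithm 4 reveals the centers and keeps the assignments shared. The two privacy guarantees are thus incomparable, and our bounds should be compared with the public-center variant mentioned in [20].

## IV. Conclusion

We have shown that three servers can evaluate branching programs on a shared input without interaction, with perfect privacy against any one of them, quasipolynomial keys and subexponential time. For public centers and points of polylogarithmic length, this removes the factor $k$ from the communication of a private k-means iteration, at a cost of $n^{o(1)}$ in communication and computation. The bounds are asymptotic, and the constants are far too large for practical use.

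Three questions remain open. The first is whether evaluation can run in quasipolynomial time, which would cover much higher dimensions. The second is whether the same communication and computation can be achieved together when the centers are secret. The third is whether more servers allow colluding servers to be tolerated at a similar cost.
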